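\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\E}{\mathbb E}
\newcommand{\f}{\mathbf f}
\newcommand{\hP}{\widehat P}
\newcommand{\hL}{\widehat L}
\newcommand{\hD}{\widehat D}

\title{Learning from Positive and Unlabeled Data with Augmented Classes\\ at the Minimax Rate for Every Convex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive and Unlabeled learning with Augmented Classes (PUAC) trains a three-class classifier from one positive sample and two unlabeled samples. The known estimation error bound is of order $N^{-1/2}$ in an effective sample size $N$, whatever the surrogate loss, and it requires a bounded Lipschitz loss. In this paper, we determine the minimax estimation error for every convex one-versus-rest loss over models of pseudo-dimension $d$, which may be nonconvex, unbounded and misspecified. At confidence $1-\delta$ it is of order
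\[
\frac dN\int_{\sqrt{d/N}}^\infty\frac{\omega(r)}{r^3}\,dr+\omega\Big(\sqrt{\ln(1/\delta)/N}\Big),
\]
where $\omega$ is the second modulus of smoothness of the conditional Bayes risk. The upper and lower bounds have no logarithmic gap, and their constants do not depend on the loss. For the square loss the error falls to $(d\ln(N/d)+\ln(1/\delta))/N$, a rate that unbiased risk minimization cannot attain. We also prove a localized Rademacher bound that strengthens the known bound for arbitrary models.
\end{abstract}

\section{Introduction}

Positive and Unlabeled (PU) learning builds a classifier without labeled negative examples \cite{duplessis}. In an open environment, the test data may also contain a class that occurs in neither training sample. Li et al.\ \cite{li} named this problem PU learning with Augmented Classes (PUAC). They used a second unlabeled sample, in which the new class is present, to estimate the risk without bias. Their main guarantee \cite[Theorem 7]{li} bounds the estimation error of the empirical minimizer by Rademacher complexities and by terms of order $n^{-1/2}$.

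Related work falls into two groups. The first studies weak supervision. Square-root bounds are known for learning with augmented classes \cite{zhang,shu} and from several unlabeled sets \cite{lu,tang}, and for binary PU learning under the zero-one loss they are nearly tight \cite{mansouri}. Faster rates are available under margin or Bernstein conditions on the distribution \cite{coudray,vanrooyen}. The second group studies supervised learning and obtains fast rates from the curvature of the loss by combining several hypotheses. It includes loss-dependent rates for finite models \cite{audibert}, $Q$-aggregation for strongly convex losses \cite{dai,lecue}, and offset Rademacher bounds under curvature conditions \cite{liang,vijaykumar}. The result closest to ours is due to Rakhlin, Sridharan and Tsybakov \cite{rst}, who found the optimal rate $(d/n)\ln(en/d)$ for bounded square-loss regression over VC-type classes.

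These results do not say how small the PUAC error can be for a given loss. For example, the experiments of \cite{li} train neural networks with the square loss. The curvature of this loss plays no part in their bound. The supervised theory does not apply directly either, because the rewritten empirical risk has negative weights and need not be convex in the scores. Indeed, we shall see that some supervised fast rates are false for PUAC.

We answer the question for every convex loss, with known class priors as in the analysis of \cite{li}. We propose an estimator that averages several hypotheses, using a penalty that records the curvature of the loss at each dyadic scale. Its error over a model of pseudo-dimension $d$ is at most an integral of the modulus of smoothness of the Bayes risk (Theorem~\ref{thm:upper}). A lower bound that makes all scales hard at once shows that this integral is the minimax rate (Theorem~\ref{thm:lower}). For arbitrary models, the estimator satisfies a localized form of the bound of \cite{li} (Theorem~\ref{thm:rad}). Finally, we show that the change of estimator is necessary (Proposition~\ref{prop:proper}).

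\section{Preliminaries}

This section fixes the setting, recalls the known bound and defines the quantities in our rate. The letter $C$ denotes universal constants, whose value may change from line to line. We write $Ph=\int h\,dP$ and $[v]_b=\max(-b,\min(v,b))$. Function classes are assumed pointwise measurable.

\subsection{Problem Setting}

The labels are $y\in\{p,n,a\}$, for positive, negative and augmented. The class-conditional distributions $p_p,p_n,p_a$ are unknown and arbitrary. The test priors $\pi_y>0$ are known.

\textbf{Data generation process.} For each source $j\in\{p,u,a\}$ we observe an independent i.i.d.\ sample of size $n_j$, with empirical measure $\hP_j$, from $P_j=\sum_y\theta_j^yp_y$. Here
\[
P_p=p_p,\qquad P_u=\theta_u^pp_p+\theta_u^np_n,\qquad P_a=\theta_a^pp_p+\theta_a^np_n+\theta_a^ap_a,
\]
and the mixture weights are known, with $\theta_u^n,\theta_a^a>0$.

\textbf{Loss and model.} Let $\phi:\mathbb R\to[0,\infty)$ be convex, with $\phi(z)<\phi(0)$ for some $z>0$. Up to a change of sign, this excludes only losses for which the zero score is always optimal. Scores lie in a set $\Z$, which is either $\mathbb R$ or an interval $[-Z,Z]$ with $Z>0$. The one-versus-rest risk of $\f=(f_p,f_n,f_a):\mathcal X\to\Z^3$ is
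\[
R(\f)=\sum_kR_k(f_k),\qquad R_k(f)=\pi_k\,p_k\phi(f)+\sum_{y\ne k}\pi_y\,p_y\phi(-f).
\]
For a model $\F$ with coordinate classes $\F_k$, the estimation error is
\[
\mathcal E(\hat\f)=R(\hat\f)-\inf_{\f\in\F}R(\f).
\]
A learner may return any $\Z^3$-valued function. The pseudo-dimension of $\F$ is the largest VC dimension of the three classes $\{\{(x,r):f(x)>r\}:f\in\F_k\}$. For ReLU networks with $M$ parameters and $L$ layers it is $O(ML\ln M)$, with no restriction on the weights \cite{bhlm}.

\subsection{Risk Rewrite}

Solving the mixture equations gives $\pi_yp_y=\sum_jW_{yj}P_j$, where
\[
W=\begin{pmatrix}
\pi_p&0&0\\[2pt]
-\pi_n\theta_u^p/\theta_u^n&\pi_n/\theta_u^n&0\\[2pt]
\pi_a\dfrac{\theta_a^n\theta_u^p-\theta_a^p\theta_u^n}{\theta_u^n\theta_a^a}&-\dfrac{\pi_a\theta_a^n}{\theta_u^n\theta_a^a}&\dfrac{\pi_a}{\theta_a^a}
\end{pmatrix}.
\]
This is the rewrite of \cite[Theorem 2]{li}, with a missing factor $\theta_u^p$ restored in the lower left entry. Replacing $P_j$ by $\hP_j$ gives the unbiased risk estimator. Put $K_j=\max_y|W_{yj}|$ and $w_j=\sum_yW_{yj}$.

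Let $\Rad_{n_j}(\mathcal H)=\E\sup_{h\in\mathcal H}n_j^{-1}\sum_i\epsilon_ih(x_i)$ be the Rademacher complexity under $P_j$, and let $\Rad_{n_j}(\F)=\max_k\Rad_{n_j}(\F_k)$. Suppose that $\phi$ is $L_\phi$-Lipschitz and at most $C_\phi$ on $\Z$. Then the bound of \cite[Theorem 7]{li} for the minimizer of the unbiased estimator reads
\begin{equation}\label{eq:old}
\mathcal E\le C\sum_jK_j\Big(L_\phi\Rad_{n_j}(\F)+C_\phi\sqrt{\ln(1/\delta)/n_j}\Big)
\end{equation}
with probability at least $1-\delta$, for $\delta\le1/2$. We combine the three samples into the \emph{effective sample size}
\[
N=\kappa\Big(\frac{K_p^2}{n_p}+\frac{K_u^2}{n_u}+\frac{K_a^2}{n_a}\Big)^{-1},\qquad\text{where }\kappa=\tfrac13\min_y\pi_y .
\]
The definitions give
\begin{equation}\label{eq:basic}
\kappa\sum_jP_j\le\sum_y\pi_yp_y,\qquad K_j\ge3\kappa,\qquad \frac{K_j^2}{n_j}\le\frac\kappa N,\qquad\frac{K_j}{n_j}\le\frac1N .
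\end{equation}

\subsection{Smoothness of the Bayes Risk}

The conditional Bayes risk $H(\eta)=\inf_{z\in\Z}\{\eta\phi(z)+(1-\eta)\phi(-z)\}$ is concave and continuous on $[0,1]$, and $H(\eta)=H(1-\eta)$.

\begin{definition}
For $s>0$, the modulus of smoothness and the integrated modulus are
\begin{align*}
\omega(s)&=\sup\{2H(\eta)-H(\eta-h)-H(\eta+h):0\le h\le s,\ h\le\eta\le1-h\},\\
\Omega(s)&=s^2\int_s^\infty\frac{\omega(r)}{r^3}\,dr=\int_1^\infty\frac{\omega(sv)}{v^3}\,dv .
\end{align*}
\end{definition}

Both objects are familiar in approximation theory, where integrals of this type occur in Marchaud's inequality. They are nondecreasing, and constant for $s\ge1/2$. A second difference of step $2h$ is a sum of three second differences of step $h$, with weights $1,2,1$. Hence
\begin{equation}\label{eq:double}
\omega(2s)\le4\omega(s),\qquad\Omega(2s)\le4\Omega(s),\qquad\omega(s)\le2\Omega(s).
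\end{equation}
Also $\omega(1/2)=2(\phi(0)-\inf_\Z\phi)>0$. So $\omega$ is positive, and the zero function satisfies
\begin{equation}\label{eq:zero}
\mathcal E(\mathbf 0)\le\tfrac32\omega(1/2)\le6\,\omega(1/4).
\end{equation}

\section{Learning from PUAC}

We first rewrite the loss so that its curvature can be read from $\omega$, and then describe the estimator. The construction has one parameter, a resolution $t=2^{-I-1}$ with $I\ge1$ an integer. Proofs are collected in the Appendix.

\subsection{Loss Rewrite for PUAC}

Let $z_0>0$ be the smallest minimizer of $\phi$ on $\Z$, with $z_0=\infty$ if there is none. Define
\[
\lambda(z)=\phi(-[z]_{z_0})-\phi([z]_{z_0}),\qquad\Phi(v)=\max_{0\le\eta\le1}\{\eta v+H(\eta)\},\qquad B=H'_+(t)\ge0 .
\]
This is the canonical link parametrization \cite{reid}, which was applied to corrupted labels in \cite{vanrooyen}. The function $\lambda$ is odd and nondecreasing. The function $\Phi$ is convex, nondecreasing and $1$-Lipschitz, and $\Phi(-v)=\Phi(v)-v$.

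\begin{lemma}\label{lem:link}
For every $z\in\Z$ we have $\Phi(-[\lambda(z)]_B)\le\phi(z)+\omega(t)$. Conversely, for every $|v|\le B$ there is a unique real $z\in[-z_0,z_0]$ with $\lambda(z)=v$, written $\lambda^{-1}(v)$, and it satisfies $\phi(\pm z)=\Phi(\mp v)$.
\end{lemma}

We may therefore work with the bounded classes $\G_k=\{[\lambda\circ f]_B:f\in\F_k\}$ and the risks
\begin{equation}\label{eq:L}
L_k(g)=\pi_k\,p_k\Phi(-g)+\sum_{y\ne k}\pi_y\,p_y\Phi(g)=\sum_jP_j\big(w_j\Phi(g)-W_{kj}\,g\big).
\end{equation}
To describe the curvature of $\Phi$, set for $0\le i\le I$
\[
s_i=2^it,\qquad m_i=\frac{4\omega(t)}t+4\sum_{l=0}^i\frac{\omega(s_l)}{s_l},\qquad\Lambda_i=\frac{m_i}{s_i},
\]
and define the even, $\frac1{16}$-Lipschitz function
\[
\psi(v)=\frac18\sum_{i=0}^{I-1}s_i\,(|v|-m_i)_+ .
\]
The next lemma adapts the classical duality between smoothness and convexity to a function $H$ whose slope may be infinite at the endpoints.

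\begin{lemma}\label{lem:curv}
\textup{(a)} We have $8\omega(t)/t^2=\Lambda_0\ge\dots\ge\Lambda_I$ and $\sum_{i=0}^I\Lambda_i\le43\int_t^\infty\omega(r)r^{-3}\,dr$.

\textup{(b)} For $i<I$ and $m_i<v<m_{i+1}$ we have $\psi'(v)\ge v/(16\Lambda_i)$. In particular, $v^2\le m_0^2+32\Lambda_0\psi(v)$ for $|v|\le m_I$.

\textup{(c)} We have $2B\le m_I\le4\omega(t)/t^2$, and for all $v,v'\in[-B,B]$,
\[
\Phi\Big(\frac{v+v'}2\Big)\le\frac{\Phi(v)+\Phi(v')}2-\psi(v-v').
\]
\end{lemma}

\subsection{Practical Implementation}

\textbf{The estimator.} Let $\hL_k$ be the last expression in \eqref{eq:L} with $\hP_j$ in place of $P_j$, and let
\[
D(g,g')=\kappa\sum_jP_j\psi(g-g'),\qquad\hD(g,g')=\kappa\sum_j\hP_j\psi(g-g').
\]
Thus the risk is estimated with signed weights and the curvature with positive weights. When an argument of $L_k,\hL_k,D$ or $\hD$ is a finitely supported distribution $\rho$ on $\G_k$, we average over it, independently in each argument. For each $k$, choose such a distribution $\rho_k$ with
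\begin{equation}\label{eq:stat}
\hL_k(\rho_k)-\tfrac12\hD(\rho_k,\rho_k)\le\hL_k(g)-\tfrac12\hD(\rho_k,g)+\omega(t)\qquad\text{for all }g\in\G_k .
\end{equation}
The estimator $\hat\f_t$ has coordinates $\hat f_k(x)=\lambda^{-1}\big(\E_{g\sim\rho_k}g(x)\big)$.

Condition \eqref{eq:stat} says that $\rho_k$ is nearly stationary for $\hL_k(\rho)-\frac14\hD(\rho,\rho)$. With a quadratic in place of $\psi$, this is the form of the $Q$-aggregation criterion \cite{dai,lecue}, from which we take the idea. As in \cite{dai}, a greedy method suffices.

\begin{proposition}\label{prop:alg}
Start from a point mass that minimizes $\hL_k$ up to $\omega(t)$. While some $g$ violates \eqref{eq:stat}, replace $\rho_k$ by $(1-t^2)\rho_k+t^2\delta_g$. This stops after at most $t^{-4}$ updates.
\end{proposition}

Each update trains one hypothesis on a penalized objective. Like the minimization in \cite{li}, this step can be computationally hard for deep models.

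\textbf{Special case.} For $\phi(z)=(1-z)^2$ and $\Z=\mathbb R$, we have $\lambda(z)=4[z]_1$ and $B=4(1-2t)$. The output is then a weighted average of hypotheses whose scores are clipped at $1-2t$.

\section{Theoretical Analysis}

We first reduce the estimation error to a deviation inequality. We then state the upper bound, the matching lower bound, and the bound for arbitrary models.

\begin{lemma}\label{lem:oracle}
Fix $k$, $f^*\in\F_k$ and $S\ge0$, and let $g^*=[\lambda\circ f^*]_B$. Suppose that for all $j$ and all $g,g'\in\G_k$,
\begin{equation}\label{eq:dev}
K_j\,|(\hP_j-P_j)h|\le\frac\kappa{16}P_j\psi(g-g')+S
\end{equation}
holds for $h=\psi(g-g')$ and, when $g'=g^*$, also for $h=g-g^*$ and $h=\Phi(g)-\Phi(g^*)$. Then
\[
R_k(\hat f_k)\le R_k(f^*)+2\omega(t)+15S .
\]
\end{lemma}

To verify \eqref{eq:dev}, we slice $h$ into layers on which $\Lambda_i$ is constant up to a factor of two. Slicing does not increase the pseudo-dimension, and each layer is controlled by its own part of $\psi$. This gives our main result.

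\begin{theorem}\label{thm:upper}
Let $\F$ have pseudo-dimension at most $d\ge1$, let $0<\delta\le1/2$, and put $\varepsilon=\sqrt{(d+\ln(1/\delta))/N}$. If $\varepsilon\le1/4$, let $\hat\f=\hat\f_t$, where $t$ is the power of two in $[\varepsilon,2\varepsilon)$. Otherwise let $\hat\f=\mathbf0$. For all class-conditional distributions, with probability at least $1-\delta$,
\[
\mathcal E(\hat\f)\le C\Big[\Omega\big(\sqrt{d/N}\big)+\omega\big(\sqrt{\ln(1/\delta)/N}\big)\Big].
\]
\end{theorem}

For the converse, assume that
\[
\tau=\min\{\pi_p,\ \pi_n,\ \pi_a,\ \theta_u^p,\ 1-\theta_a^a\}>0 .
\]
The last two entries say that the unlabeled samples are not pure samples of the negative and augmented classes. We write $c_\tau,C_\tau$ for positive constants that depend only on $\tau$.

\begin{theorem}\label{thm:lower}
For every loss $\phi$ and range $\Z$ as in Section 2.1, all sample sizes, every integer $d\ge1$ and every $0<\delta\le1/16$, there is a model $\F$ of pseudo-dimension at most $d$ on a finite domain with the following property. For every learner, possibly randomized, there are class-conditional distributions under which, with probability greater than $\delta$,
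\[
\mathcal E(\hat\f)\ge c_\tau\Big[\Omega\big(\sqrt{d/N}\big)+\omega\big(\sqrt{\ln(1/\delta)/N}\big)\Big].
\]
Under these distributions $\F$ contains a minimizer of $R$ over all $\Z^3$-valued functions.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the worst-case error over models of pseudo-dimension $d$, up to a factor that depends only on $\tau$. They match uniformly in the loss, the confidence and the three sample sizes. They also match as $\theta_u^n\to0$ or $\theta_a^a\to0$, when a class becomes rare in training and the rewrite weights diverge.

The pseudo-dimension need not be finite for the estimator to improve on \eqref{eq:old}. Following \cite{bbm}, define the local complexities
\[
\Rad_j(r)=\max_k\Rad_{n_j}\big(\{g-g':g,g'\in\G_k,\ \kappa P_j(g-g')^2\le r^2\}\big).
\]

\begin{theorem}\label{thm:rad}
Let $\F$ be any model and $0<\delta\le1/2$. Each conclusion below holds with probability at least $1-\delta$.

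(a) If $t^2\ge\ln(1/\delta)/N$, and $K_j\Rad_j(r)\le4tr$ for all $j$ and all $r\ge\omega(t)/t$, then $\mathcal E(\hat\f_t)\le C\omega(t)$.

(b) If $\phi$ is $L_\phi$-Lipschitz on $\Z$, then for a suitable nonrandom choice among the estimators $\hat\f_t$ and $\mathbf0$,
\[
\mathcal E(\hat\f)\le C\Big[L_\phi\sum_jK_j\Rad_{n_j}(\F)+\omega\big(\sqrt{\ln(1/\delta)/N}\big)\Big].
\]

(c) If also $\phi\le C_\phi$ on $\Z$, then $\hat\f_t$ satisfies \eqref{eq:old} whenever $t\le\sum_jK_j/\sqrt{n_j}$.
\end{theorem}

\section{Examples}

In this section, we evaluate the rate for common losses, compare it with unbiased risk minimization, and consider inaccurate priors.

\subsection{Rate Comparison}

\textbf{Common losses.} Table~\ref{tab} lists the rates for unrestricted scores. The square and hinge rows follow directly from $H$. In the other rows $H$ is smooth on $(0,1)$ and $-H''(\eta)\asymp\eta^{\alpha-2}$ near zero, with $\alpha=q/(q-1)$, $1$ and $1/2$ respectively. Integrating twice gives $\omega(s)\asymp s^\alpha$, and then $\Omega(s)\asymp s^\alpha$ because $\alpha<2$.

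\begin{table}[ht]
\centering
\caption{Minimax estimation error for $\Z=\mathbb R$, fixed $\tau$, and $\varepsilon=\sqrt{(d+\ln(1/\delta))/N}\le1/4$. The last two columns give orders of magnitude.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
$\phi(z)$&$H(\eta)$&$\omega(s)$&Minimax error\\
\midrule
$(1-z)^2$&$4\eta(1-\eta)$&$s^2$&$(d\ln(N/d)+\ln(1/\delta))/N$\\
$(1-z)_+^q$, $q>2$&$2^q\big(\eta^{\frac1{1-q}}+(1-\eta)^{\frac1{1-q}}\big)^{1-q}$&$s^{q/(q-1)}$&$\varepsilon^{q/(q-1)}$\\
$(1-z)_+$&$2\min(\eta,1-\eta)$&$s$&$\varepsilon$\\
$\ln(1+e^{-z})$&binary entropy&$s$&$\varepsilon$\\
$e^{-z}$&$2\sqrt{\eta(1-\eta)}$&$s^{1/2}$&$\varepsilon^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The logistic row shows that supervised rates do not carry over. Our lower bound of order $N^{-1/2}$ already holds for a well-specified model with two elements. With $n$ labeled examples, such a model can be learned with expected error $O(1/n)$ \cite{audibert}.

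\textbf{Bounded scores.} Suppose that $\phi$ is $\mu$-strongly convex and $L_\phi$-Lipschitz on a bounded $\Z$. Let $z$ attain $H(\eta)$, and put $b=\phi(z)-\phi(-z)$. Then
\[
H(\eta\pm h)\ge H(\eta)\pm hb+\min_{r\ge0}\{\mu r^2/2-2L_\phi hr\},
\]
so $\omega(s)\le4L_\phi^2s^2/\mu$. With bounded scores, the logistic and exponential losses therefore have the rate of the first row, with constants depending on $Z$. For these losses and the square loss, \eqref{eq:old} gives order $\varepsilon$, while Theorem~\ref{thm:upper} gives at most order $\varepsilon^2\ln(1/\varepsilon)$.

\textbf{Unbiased risk minimization.} This gain cannot come from a better analysis of the estimator of \cite{li}. The familiar obstacle to selecting a single hypothesis in supervised aggregation is present here too.

\begin{proposition}\label{prop:proper}
Let $\tau>0$ and let $z\in(0,z_0]$ be finite. For all sample sizes there is a two-element model $\F$, with scores in $[-z,z]$, such that every learner with values in $\F$ has, for some distribution, $\mathcal E\ge c_\tau\lambda(z)\min(1,N^{-1/2})$ with probability at least $1/8$.
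\end{proposition}

\subsection{Robustness to Inaccurate Class Priors}

In practice the training priors are estimated. The resulting error is also measured by $\omega$, so it is of second order for the square loss.

\begin{proposition}\label{prop:robust}
Suppose that $\hL_k$ is computed from a possibly data-dependent matrix $W'$ with $\max_{y,j}|W'_{yj}-W_{yj}|\le\gamma$. Replace $\varepsilon$ by $\max(\varepsilon,\gamma/\sqrt\kappa)$ in Theorem~\ref{thm:upper}. Then its bound holds with the additional term $C\omega(\gamma/\sqrt\kappa)$.
\end{proposition}

\section{Conclusion}

We determined the minimax estimation error of PUAC learning for every convex one-versus-rest loss over models of a given pseudo-dimension. The priors and sample sizes enter through an effective sample size, and the loss enters through the modulus of smoothness of its Bayes risk. An average of clipped hypotheses attains this rate, while unbiased risk minimization in general does not. The sharp dependence on $\tau$ as $\tau\to0$, and multi-class losses that do not split into binary problems, are left for future work.

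\appendix

\section{Proofs for Section 3}

\subsection{Proof of Lemma~\ref{lem:link}}

By convexity, $\phi$ is strictly decreasing on $(-\infty,z_0]$, and $\phi([z]_{z_0})\le\phi(z)$ on $\Z$. Let $|z|\le z_0$. For every $\eta$,
\[
H(\eta)\le(1-\eta)\phi(z)+\eta\phi(-z)=\phi(z)+\eta\lambda(z).
\]
The left derivatives $a=\phi'_-(z)$ and $b=\phi'_-(-z)$ are nonpositive, so some $\eta\in[0,1]$ satisfies $(1-\eta)a=\eta b$. For this $\eta$, zero is a subgradient of the middle expression at $z$, so equality holds. Therefore
\begin{equation}\label{eq:canon}
\Phi(-\lambda(z))=\phi(z)\qquad(|z|\le z_0).
\end{equation}

At $v=-B$ the maximum defining $\Phi$ is attained at $\eta=t$. Since $tB\ge H(2t)-H(t)$,
\[
\Phi(-B)=H(t)-tB\le2H(t)-H(2t)\le H(0)+\omega(t).
\]
As $\Phi$ is nondecreasing and $\Phi\ge H(0)$, we get $\Phi([v]_B)\le\Phi(v)+\omega(t)$ for all $v$. Together with \eqref{eq:canon} at $[z]_{z_0}$, this proves the first claim.

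The map $\lambda$ is continuous and strictly increasing on $[-z_0,z_0]$. If $z_0=\infty$, its range is $\mathbb R$, because $\phi(-z)\to\infty$ as $z\to\infty$. If $z_0<\infty$, then $H(\eta)=\min_{|z|\le z_0}\{\phi(z)+\eta\lambda(z)\}$ is $\lambda(z_0)$-Lipschitz, so $B\le\lambda(z_0)$. In both cases the range contains $[-B,B]$. Now \eqref{eq:canon} at $\pm z$ proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:curv}}

(a) By \eqref{eq:double}, the numbers $a_i=\omega(s_i)/s_i^2$ are nonincreasing. We have $\Lambda_0=8a_0$ and $\Lambda_i=\Lambda_{i-1}/2+4a_i$. By induction $\Lambda_i\ge8a_i$, and hence $\Lambda_i\le\Lambda_{i-1}$. Summing the recursion gives $\sum_i\Lambda_i\le16\sum_ia_i$. Finally, $\int_{s_i}^{2s_i}\omega(r)r^{-3}dr\ge3a_i/8$.

(b) For $m_i<v<m_{i+1}$,
\begin{equation}\label{eq:slope}
s_i/8\le\psi'(v)=\tfrac18\textstyle\sum_{l\le i}s_l\le s_i/4 .
\end{equation}
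By (a), $v<m_{i+1}\le2\Lambda_is_i$, which gives the first claim. The second follows by integration, using $\Lambda_i\le\Lambda_0$.

(c) For $0<a\le b<1$ let $V[a,b]=H'_-(a)-H'_+(b)$. This quantity is subadditive when an interval is cut into closed pieces. Suppose that $[a,b]\subseteq[h,1-h]$ and $b-a\le h$. The function $\Delta(x)=H(x+h)-H(x)$ is nonincreasing, so
\[
hV[a,b]\le\Delta(a-h)-\Delta(b)\le[\Delta(a-h)-\Delta(a)]+[\Delta(b-h)-\Delta(b)]\le2\omega(h).
\]
Now let $[a,b]\subseteq[t,1-t]$ have length at most $s_i$, and cut it at the points $s_l$ and $1-s_l$ for $l\le i$. For each $l\le i$ there are at most two pieces to which we apply the last display with $h=s_l$. Thus $V[a,b]\le m_i$. The same cuts with $i=I$, where $s_I=1/2$, apply to the whole of $[t,1-t]$. They give $2B\le V[t,1-t]\le m_I$, and $m_I=\Lambda_I/2\le4\omega(t)/t^2$.

Let $-B<v_1<v_2<B$ be points where $\Phi$ is differentiable. Then $\eta_e=\Phi'(v_e)$ maximizes $\eta v_e+H(\eta)$, and $t\le\eta_1\le\eta_2\le1-t$ by the definition of $B$. The optimality conditions give $v_2-v_1\le V[\eta_1,\eta_2]$. Hence $v_2-v_1>m_i$ implies $\Phi'(v_2)-\Phi'(v_1)>s_i$. With $c=(v+v')/2$, this and \eqref{eq:slope} give
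\[
\frac{\Phi(v)+\Phi(v')}2-\Phi(c)=\frac14\int_0^{|v-v'|}\big[\Phi'(c+r/2)-\Phi'(c-r/2)\big]\,dr\ge\int_0^{|v-v'|}\psi'(r)\,dr=\psi(v-v').
\]
\qed

\subsection{Proof of Proposition~\ref{prop:alg}}

Let $Q(\rho)=\hL_k(\rho)-\frac14\hD(\rho,\rho)$. By Lemma~\ref{lem:curv}(c), $0\le\hD\le\omega(t)/t^2$. Since $\hD(g,g)=0$,
\begin{align*}
Q((1-\alpha)\rho+\alpha\delta_g)-Q(\rho)={}&-\alpha\big[\hL_k(\rho)-\tfrac12\hD(\rho,\rho)-\hL_k(g)+\tfrac12\hD(\rho,g)\big]\\
&+\alpha^2\big[\tfrac12\hD(\rho,g)-\tfrac14\hD(\rho,\rho)\big].
\end{align*}
If $g$ violates \eqref{eq:stat} and $\alpha=t^2$, this is at most $-t^2\omega(t)/2$. The initial value of $Q$ exceeds its infimum by at most $\omega(t)(1+1/(4t^2))\le\omega(t)/(2t^2)$. \qed

\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:oracle}}

Write $\rho=\rho_k$ and $\bar g=\E_{g\sim\rho}g$, and let $g,g'\sim\rho$ be independent. Jensen's inequality and Lemma~\ref{lem:curv}(c) give, pointwise,
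\[
\Phi(\pm\bar g)\le\E\,\Phi(\pm(g+g')/2)\le\E\,\Phi(\pm g)-\E\,\psi(g-g').
\]
By Lemma~\ref{lem:link}, the first form of \eqref{eq:L}, and \eqref{eq:basic},
\begin{equation}\label{eq:jensen}
R_k(\hat f_k)=L_k(\bar g)\le L_k(\rho)-D(\rho,\rho),\qquad L_k(g^*)\le R_k(f^*)+\omega(t).
\end{equation}
Since $K_j\ge\kappa$, condition \eqref{eq:dev} gives $|\hD-D|\le D/16+3S$ for all pairs. Since $|w_j|+|W_{kj}|\le4K_j$, it also gives the first line of
\begin{align}
L_k(\rho)-L_k(g^*)&\le\hL_k(\rho)-\hL_k(g^*)+\tfrac14D(\rho,g^*)+12S\notag\\
&\le\omega(t)+\tfrac12\hD(\rho,\rho)-\tfrac12\hD(\rho,g^*)+\tfrac14D(\rho,g^*)+12S\notag\\
&\le\omega(t)+\tfrac{17}{32}D(\rho,\rho)-\tfrac7{32}D(\rho,g^*)+15S.\label{eq:chain}
\end{align}
The second line uses \eqref{eq:stat}. Combining \eqref{eq:chain} with \eqref{eq:jensen} proves the lemma. \qed

\subsection{Concentration Inequalities}

We use the following standard facts. Let $\mathcal H$ be a class with $|h|\le b$ and $Ph^2\le\sigma^2$, let $\hP$ be the empirical measure of $n$ draws from $P$, and let $\overline\Rad_n(\mathcal H)=\Rad_n(\mathcal H\cup-\mathcal H)$.

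\begin{itemize}
\item[(F1)] With probability at least $1-e^{-x}$, $\sup_h|(\hP-P)h|\le C(\overline\Rad_n(\mathcal H)+\sigma\sqrt{x/n}+bx/n)$. This is Talagrand's inequality in the form of \cite[Theorem 2.1]{bbm}.
\item[(F2)] If $\mathcal H$ has pseudo-dimension at most $d\ge1$, then for every probability measure $Q$ and $0<r\le1$, its $L_2(Q)$ covering number at radius $rb$ is at most $(C/r)^{Cd}$ \cite[Theorem 2.6.7]{vw}.
\item[(F3)] If the covering bound in (F2) holds and $0<\sigma\le b$, then $\overline\Rad_n(\mathcal H)\le C(\sigma\sqrt{d'/n}+bd'/n)$, where $d'=d\ln(eb/\sigma)$ \cite[Proposition 2.1]{gg}.
\item[(F4)] Composing with $1$-Lipschitz maps that vanish at zero, and may depend on the sample point, does not increase $\Rad_n$ and at most doubles $\overline\Rad_n$ \cite[Theorem 4.12 and its proof]{lt}.
\end{itemize}

Suppose that $\mathcal H$ is bounded by $b$ and satisfies the covering bound in (F2). Let $i\ge0$ be an integer and put $E=x+d(i+1)$. Apply (F1) and (F3) to the subclasses $\{h:P_jh^2\le4^{-l}b^2\}$ for $l=0,\dots,i$, with $x+\ln(i+1)$ in place of $x$. For each $h$, use the smallest subclass that contains it. By \eqref{eq:basic}, with probability at least $1-e^{-x}$, every $h\in\mathcal H$ satisfies
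\[
K_j|(\hP_j-P_j)h|\le C\Big[\big(\sqrt{\kappa P_jh^2}+2^{-i}b\big)\sqrt{E/N}+bE/N\Big].
\]
For any $A\ge b$, the inequality of arithmetic and geometric means then gives
\begin{equation}\label{eq:offset}
K_j|(\hP_j-P_j)h|\le\frac{\kappa P_jh^2}{512A}+C\Big[\frac{4^{-i}b^2}A+A\,\frac{x+d(i+1)}N\Big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

By \eqref{eq:double}, $\omega(2\varepsilon)$ is at most a constant times the claimed bound. So \eqref{eq:zero} settles the case $\varepsilon>1/4$. Otherwise, let $t$ be any power of two in $[\varepsilon,1/4]$ and put
\[
S_0=\Lambda_0t^2+\frac dN\sum_{i=0}^I\Lambda_i\le8\omega(t)+43\,\Omega\big(\sqrt{d/N}\big).
\]
The inequality follows from Lemma~\ref{lem:curv}(a) and $t\ge\sqrt{d/N}$. Fix $\f^*\in\F$, a class $k$ and a source $j$. We verify \eqref{eq:dev} with $S=CS_0$. Let $x=\ln(100/\delta)$, and note that $1\le d\le Nt^2$ and $x\le CNt^2$.

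\textbf{Monotone maps.} If $T(\xi,v)$ is nondecreasing in $v$, then the class $\{\xi\mapsto T(\xi,f(\xi)):f\in\F_k\}$ has pseudo-dimension at most $d$. To see this, take finitely many functions $f$ whose images shatter a set of points. At each point, those with image above the threshold have strictly larger values than the others. So the same functions shatter the same points with new thresholds.

\textbf{The penalty.} By the last paragraph, $\G_k$ satisfies (F2). Since $\psi$ is Lipschitz and $2B\le\Lambda_I$, the class $\{\psi(g-g')\}$ is bounded by $b=\Lambda_I$ and satisfies the covering bound, by taking pairs of centers. Apply \eqref{eq:offset} with $A=b$ and $i=I$. Here $h^2/A\le h$, $4^{-I}=4t^2$ and $(I+1)\Lambda_I\le\sum_i\Lambda_i$. This proves \eqref{eq:dev} for $h=\psi(g-g')$.

\textbf{The layers.} Let $h$ range over either $\{g-g^*\}$ or $\{\Phi(g)-\Phi(g^*)\}$. In both cases $|h|\le|g-g^*|\le m_I$. For integers $\beta\ge0$ put
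\[
A_\beta=2^{-\beta}\Lambda_0,\qquad J_\beta=\{0\le i<I:A_\beta/2<\Lambda_i\le A_\beta\}.
\]
The nonempty sets $J_\beta$ partition $\{0,\dots,I-1\}$ into consecutive blocks, and sums over $\beta$ run over these. Let $i'_\beta$ and $i_\beta$ be the first and last elements of $J_\beta$. Define the nondecreasing maps
\[
T_\beta(v)=[v]_{m_{i_\beta+1}}-[v]_{m_{i'_\beta}}.
\]
Then $|T_\beta|\le m_{i_\beta+1}\le2A_\beta s_{i_\beta}\le A_\beta$. For $|v|\le m_I$,
\begin{equation}\label{eq:layers}
v=[v]_{m_0}+\sum_\beta T_\beta(v),\qquad\sum_\beta\frac{T_\beta(v)^2}{32A_\beta}\le\psi(v).
\end{equation}
The identity telescopes. The inequality follows by integrating $\psi'(r)\ge r/(16A_\beta)$ over the part of $[m_{i'_\beta},m_{i_\beta+1}]$ below $|v|$, which has length $|T_\beta(v)|$.

The classes $\{[h]_{m_0}\}$ and $\{T_\beta(h)\}$ are monotone images of $\F_k$, so \eqref{eq:offset} applies to them. For the first, take $b=m_0=\Lambda_0t$, $A=\Lambda_0$ and $i=0$. This gives
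\[
K_j|(\hP_j-P_j)[h]_{m_0}|\le C\Lambda_0t^2 .
\]
For the others, take $b=2A_\beta s_{i_\beta}$, $A=A_\beta$, $i=i_\beta$, and $x+\beta$ in place of $x$. This gives
\[
K_j|(\hP_j-P_j)T_\beta(h)|\le\frac{\kappa P_jT_\beta(h)^2}{512A_\beta}+CA_\beta\Big[(1+\beta)t^2+\frac{d(i_\beta+1)}N\Big].
\]
Because the $A_\beta$ decrease geometrically,
\[
\sum_\beta A_\beta(1+\beta)\le4\Lambda_0,\qquad\sum_\beta A_\beta(i_\beta+1)=\sum_{i<I}\ \sum_{\beta:\,i_\beta\ge i}A_\beta\le4\sum_{i<I}\Lambda_i .
\]
Adding the layers, and using \eqref{eq:layers} and $\psi(h)\le\psi(g-g^*)$, proves \eqref{eq:dev} with $S=CS_0$.

\textbf{Combining the events.} Over the nine pairs $(k,j)$, the failure probability is at most $9(3+2\sum_{\beta\ge0}e^{-\beta})e^{-x}<\delta$. So Lemma~\ref{lem:oracle} gives, with probability at least $1-\delta$,
\[
R(\hat\f_t)\le R(\f^*)+C\big[\omega(t)+\Omega(\sqrt{d/N})\big].
\]
These events decrease as $R(\f^*)$ decreases to $\inf_\F R$, so the same statement holds with the infimum. The choice $t<2\varepsilon$ completes the proof. \qed

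\subsection{Proof of Theorem~\ref{thm:rad}}

As above, it suffices to compare with a fixed $\f^*$. Each function $h$ in \eqref{eq:dev} is obtained from $g-g'$ by a map as in (F4), and $|h|\le|g-g'|\le2B\le4\omega(t)/t^2$.

(a) For $i\ge0$ let $r_i=2^i\omega(t)/t$ and $x_i=\ln(54\cdot2^i/\delta)\le C(1+i)Nt^2$. Apply (F1) and (F4) to the pairs with $\kappa P_j(g-g')^2\le r_i^2$. With probability at least $1-\delta$, for all $i,j,k$, all such pairs and the three types of $h$,
\[
K_j|(\hP_j-P_j)h|\le C\Big[tr_i+r_i\sqrt{\frac{x_i}N}+\frac{\omega(t)x_i}{t^2N}\Big]\le C2^i\sqrt{1+i}\;\omega(t)\le(2^{-14}4^i+C)\,\omega(t).
\]
For a given pair, take the least admissible $i$. If $i=0$, then \eqref{eq:dev} holds with $S=C\omega(t)$. If $i\ge1$, Lemma~\ref{lem:curv}(b) gives $r_{i-1}^2\le m_0^2+32\Lambda_0\kappa P_j\psi(g-g')$, that is,
\[
4^i\omega(t)\le256\,\omega(t)+2^{10}\kappa P_j\psi(g-g').
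\]
So \eqref{eq:dev} again holds with $S=C\omega(t)$, and Lemma~\ref{lem:oracle} applies.

(b) Put $E=L_\phi\sum_jK_j\Rad_{n_j}(\F)$. Since $\lambda$ is $2L_\phi$-Lipschitz, (F4) gives $K_j\Rad_j(r)\le4E$ for all $r$ and $t$. Take the smallest power of two $t\le1/4$ with $t^2\ge\ln(1/\delta)/N$ and $\omega(t)\ge E$. Then (a) applies. By minimality,
\[
\omega(t)\le4\omega(t/2)\le4\max\big\{E,\ \omega(\sqrt{\ln(1/\delta)/N})\big\}.
\]
If there is no such $t$, then $\omega(1/4)$ is at most this maximum, and we use \eqref{eq:zero}.

(c) Now $H$ is $C_\phi$-Lipschitz, so $B\le C_\phi$ and $\omega(t)\le2C_\phi t$. Symmetrization, (F4) and McDiarmid's inequality bound the left side of \eqref{eq:dev} uniformly by the right side of \eqref{eq:old}, with probability at least $1-\delta$. Apply Lemma~\ref{lem:oracle} with this value of $S$. \qed

\subsection{Proof of Proposition~\ref{prop:robust}}

When the output is $\mathbf0$, use \eqref{eq:zero}. Otherwise $\gamma\le\sqrt\kappa\,t$. For $|v|\le m_I$, Lemma~\ref{lem:curv}(b) gives
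\[
4\gamma|v|\le\frac{\kappa v^2}{256\Lambda_0}+C\Lambda_0t^2\le\frac\kappa8\psi(v)+C\omega(t).
\]
Replacing $W$ by $W'$ therefore changes $\hL_k(g)-\hL_k(g^*)$ by at most
\[
4\gamma\sum_j\hP_j|g-g^*|\le\tfrac18\hD(g,g^*)+C\omega(t).
\]
On the event \eqref{eq:dev} we have $\frac18\hD\le\frac7{32}D+S$, so the negative term in \eqref{eq:chain} absorbs this change. Lemma~\ref{lem:oracle} thus holds with remainder $C(\omega(t)+S)$. The proof of Theorem~\ref{thm:upper} allowed any power of two $t\in[\varepsilon,1/4]$, so it applies unchanged. \qed

\section{Proofs of the Lower Bounds}

Throughout this appendix, $j$ is a source that maximizes $K_j^2/n_j$, so that $n_j/K_j^2\le9N/\tau$. Put $s_*=\tau^5/100$.

\subsection{A Perturbation Seen by One Source}

\begin{lemma}\label{lem:cell}
Let $s\le s_*$ and $0<\eta_1<\eta_0$, with $\eta_0+\eta_1\le1$ and $\eta_0-\eta_1\le2s$. There are a class $k$ and vectors $\mu^0,\mu^1\in(0,\infty)^3$, with coordinate sums $|\mu^e|\in[1/2,3/2]$, such that $\mu_k^e=\eta_e|\mu^e|$ for $e=0,1$. Moreover, the numbers $q_i^e=\sum_y\theta_i^y\mu_y^e/\pi_y$ satisfy $q_i^0=q_i^1$ for the sources $i\ne j$, and
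\[
\chi:=(q_j^1-q_j^0)^2\big(1/q_j^0+1/q_j^1\big)\le C_\tau Ns^2/n_j .
\]
\end{lemma}

\begin{proof}
Once $k$ is chosen, we let $\mu_k^0=\eta_0$ and set the other two coordinates to $(1-\eta_0)/2\ge1/5$. We claim that $k$ can be chosen so that
\begin{equation}\label{eq:k}
|W_{kj}-\eta_1w_j|\ge\tau^2K_j/2\qquad\text{and}\qquad q_j^0\ge\tau^2/6 .
\end{equation}

Suppose that $\eta_1\ge\tau^2/6$. Each column of $W$ has a nonnegative and a nonpositive entry, so two entries of column $j$ differ by at least $K_j$. One of them is at distance at least $K_j/2$ from $\eta_1w_j$, and we let $k$ be its row. All coordinates of $\mu^0$ are at least $\tau^2/6$, so \eqref{eq:k} holds.

Suppose that $\eta_1<\tau^2/6$. Take $k$ with $|W_{kj}|=K_j$, unless this gives $k=p$. In that case $j=p$ and $K_j=\pi_p\le1$, and we take $k=n$, for which $|W_{np}|\ge\tau^2$. In all cases $k\ne p$, $|W_{kj}|\ge\tau^2K_j$ and $1-\theta_j^k\ge\tau$. Since $|w_j|\le3K_j$ and $q_j^0\ge(1-\theta_j^k)/5$, we again get \eqref{eq:k}.

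Now put
\[
\zeta=\frac{\eta_1-\eta_0}{W_{kj}-\eta_1w_j},\qquad\mu_y^1=\mu_y^0+\zeta W_{yj}.
\]
Then $\mu_k^1=\eta_1|\mu^1|$ and $|\zeta|K_j\le4s/\tau^2\le\tau^3/25$. Hence $|\mu^1|\in[1/2,3/2]$ and all coordinates of $\mu^1$ are positive. The matrix $(\theta_i^y/\pi_y)$ is the inverse of $W$, so $q_i^1-q_i^0=\zeta\mathbf1[i=j]$. As $K_j\ge\tau$, we have $|\zeta|\le\tau^2/25$ and $q_j^1\ge\tau^2/8$. Thus $\chi\le C_\tau s^2/K_j^2\le C_\tau Ns^2/n_j$.
\end{proof}

\textbf{Cells.} A cell of weight $\nu$ and scale $s$ consists of two points $x,x'$ and a state $e\in\{0,1\}$. With the vectors of Lemma~\ref{lem:cell}, it carries the masses
\[
\pi_yp_y(\{x\})=\nu\mu_y^e,\qquad\pi_yp_y(\{x'\})=\nu\mu_y^{1-e}.
\]
Its total mass in each class is at most $3\nu$ and does not depend on the state. Given disjoint cells of total weight at most $\tau/4$, we put the remaining mass of each class, which is positive, on one extra point. Every assignment of states then defines valid distributions $p_p,p_n,p_a$. Only $P_j$ depends on the states. Changing one state changes $P_j$ by a $\chi^2$-divergence of $\nu\chi$.

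\textbf{Decoding.} Except in the proof of Proposition~\ref{prop:proper}, we choose $\eta_0,\eta_1$ so that
\[
2H\big((\eta_0+\eta_1)/2\big)-H(\eta_0)-H(\eta_1)\ge\omega(s)/2 .
\]
The continuity and symmetry of $H$ allow this under the constraints of Lemma~\ref{lem:cell}. All posterior probabilities lie in $(0,1)$, where the infimum defining $H$ is attained. Fix one minimizer for each posterior value. This defines a Bayes function for every assignment of states, and its values on a cell depend only on the state of that cell.

For an output $\hat\f$, let $r_e\ge0$ be the contribution that a cell would make to the excess over the Bayes risk if its state were $e$. Keeping only the point $x$ and the coordinate $k$, with $z=\hat f_k(x)$, we find
\[
r_0+r_1\ge\frac\nu2\sum_{e=0,1}\big[\eta_e\phi(z)+(1-\eta_e)\phi(-z)-H(\eta_e)\big]\ge\frac{\nu\,\omega(s)}4 .
\]
Decode the state as the index of the smaller $r_e$. Then every wrongly decoded cell contributes at least $\nu\omega(s)/8$ to the excess risk.

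\subsection{Proof of Theorem~\ref{thm:lower}}

We give one model for each of the two terms. The model for the larger term proves the theorem.

\textbf{The confidence term.} Use one cell of weight $\tau/4$ and scale $s=\min\{s_*,c_\tau\sqrt{\ln(1/\delta)/N}\}$. Let $\F$ consist of the two Bayes functions, so that its pseudo-dimension is at most one. For small $c_\tau$, the Kullback--Leibler divergence between the two laws of the data satisfies $\mathrm{KL}\le n_j\nu\chi\le\frac13\ln(1/\delta)$. Every test errs under one of two laws with probability at least $\frac14e^{-\mathrm{KL}}$ \cite[Theorem 2.2]{tsybakov}, and $\frac14\delta^{1/3}>\delta$. A decoding error costs at least $\tau\omega(s)/32$. This is at least $c_\tau\omega(\sqrt{\ln(1/\delta)/N})$, by \eqref{eq:double} and because $\omega$ is constant beyond $1/2$.

\textbf{The model for the dimension term.} Let $\sigma=\min\{s_*/2,c_\tau\sqrt{d/N}\}$, and let $\ell\ge1$ be the largest integer with $2^\ell\sigma\le s_*$. Take $d$ complete binary trees of depth $\ell$. At each of the $2^l$ nodes of level $l=1,\dots,\ell$, place a cell with
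\[
\text{weight }\nu_l=\frac{\tau4^{-l}}{4d}\qquad\text{and scale }2^l\sigma .
\]
The total weight is at most $\tau/4$. For small $c_\tau$, every cell satisfies
\begin{equation}\label{eq:info}
n_j\nu\chi\le C_\tau N\sigma^2/d\le\ln1.05 .
\end{equation}
In each tree choose a path from the root to a leaf, and give state $1$ exactly to the cells on these paths. Let $\F$ consist of the Bayes functions of all such assignments.

Two cells of one tree never show all four pairs of states. Indeed, if one is a descendant of the other, then state $1$ at the descendant forces state $1$ at the ancestor, and otherwise they cannot both be in state $1$. So a set shattered by some $\F_k$ contains at most one point from each tree, and it does not contain the extra point. Thus $\F$ has pseudo-dimension at most $d$.

\textbf{Every level is hard.} Draw the $d$ paths independently and uniformly. We use a second moment argument of the kind applied to hidden paths in \cite{maze}. Fix a tree and a level $l$, and condition on the paths in the other trees. Let $\mathbb Q$ be the law of the data and the learner's randomness when all cells of this tree have state $0$. Let $U_\gamma$ be the likelihood ratio of the path $\gamma$ with respect to $\mathbb Q$. Different cells have disjoint supports, so by \eqref{eq:info},
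\[
\E_{\mathbb Q}[U_\gamma U_{\gamma'}]=\Big(1+\sum_{c\in\gamma\cap\gamma'}\nu_c\chi_c\Big)^{n_j}\le1.05^{|\gamma\cap\gamma'|},
\]
where $\gamma\cap\gamma'$ is the set of common cells.

For a node $v$ of level $l$, let $\mathbb Q_v$ be the uniform mixture over the paths through $v$. Two independent such paths share at least $l+i$ cells with probability at most $2^{-i}$. Hence
\[
\E_{\mathbb Q}\Big(\frac{d\mathbb Q_v}{d\mathbb Q}\Big)^2\le1.05^l\sum_{i\ge0}2^{-i-1}1.05^i=\frac{1.05^l}{0.95}.
\]
Let $E_v$ be the event that $v$ is the only cell of this level decoded as $1$. These events are disjoint. By two applications of the Cauchy--Schwarz inequality, the whole level is decoded correctly with probability
\[
2^{-l}\sum_v\mathbb Q_v(E_v)\le2^{-l}\sum_v\sqrt{\frac{1.05^l}{0.95}\,\mathbb Q(E_v)}\le\sqrt{\frac{(1.05/2)^l}{0.95}}<\frac34 .
\]

\textbf{Summing the levels.} Let $Y$ be the sum of $\nu_l\,\omega(2^l\sigma)/8$ over the pairs of a tree and a level that contain a decoding error. Then $\mathcal E(\hat\f)\ge Y$, and
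\[
0\le Y\le Y_{\max}:=\frac\tau{32}\sum_{l=1}^\ell4^{-l}\omega(2^l\sigma),\qquad\E Y\ge Y_{\max}/4 .
\]
It follows that $Y\ge Y_{\max}/8$ with probability at least $1/7>\delta$. The same then holds for some fixed choice of the paths.

It remains to compare $Y_{\max}$ with $\Omega$. Splitting the integral into dyadic intervals gives
\[
\Omega(\sigma)\le\tfrac32\sum_{l\ge1}4^{-l}\omega(2^l\sigma).
\]
Since $2^\ell\sigma>s_*/2$, the terms with $l>\ell$ sum to at most $4^{-\ell}\omega(1/2)\le C_\tau4^{-\ell}\omega(2^\ell\sigma)$, by \eqref{eq:double}. Thus $Y_{\max}\ge c_\tau\Omega(\sigma)$. Finally, $\Omega(\sigma)\ge c_\tau\Omega(\sqrt{d/N})$, by \eqref{eq:double} and because $\Omega$ is constant beyond $1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:proper}}

Use one cell of weight $\nu=\tau/4$, with $\eta_0=\frac12+s$, $\eta_1=\frac12-s$ and $s=\min\{s_*,c_\tau N^{-1/2}\}$. Let $\F$ consist of the two functions with $(f_k(x),f_k(x'))=\pm(z,-z)$ and all other values zero. Their risks differ by
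\[
2\nu s\lambda(z)\big(|\mu^0|+|\mu^1|\big)\ge2\nu s\lambda(z),
\]
and the better function changes with the state. A learner with values in $\F$ is therefore a test of the state. For small $c_\tau$ we have $\mathrm{KL}\le n_j\nu\chi\le\ln2$, so in one of the two states this test errs with probability at least $\frac14e^{-\mathrm{KL}}\ge\frac18$. \qed

\end{document}
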